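# THE MINIMAX ERROR OF MIXED SMOOTHNESS REGRESSION FOR ARBITRARY DESIGN MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp rates for regression in Sobolev spaces of dominating mixed smoothness are classical when the inputs have a density bounded from above and below. We determine how the error depends on an arbitrary input distribution. One explicit sum over dyadic boxes gives the accumulated minimax error for every distribution and every sample size, up to constants independent of both. It also gives the error itself, with its exact logarithmic factor, whenever this factor varies moderately. Least squares over a ball in a sparse grid or hyperbolic cross space attains these rates without knowledge of the distribution. The main step is a lower bound for the eigenvalues of a tensor product kernel with respect to a measure without product structure.

**Key words.** regression, minimax rates, mixed smoothness, singular measures, sparse grids, eigenvalue estimates

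**AMS subject classifications.** 62G08 41A25 41A63 47B10

**1. Introduction.** Sparse grids [8] make least squares regression feasible for large samples in a moderate number $m$ of variables. Bohn and Griebel [5] analysed regression over balls in such discretized spaces. Their general estimates allow any distribution of the inputs, which we call the design measure, but their rates concern the Lebesgue measure. For $n$ samples and a regression function in $H^s_{\rm mix}$ they obtain $n^{-2s/(2s+1)}$ if the search sets are uniformly bounded and $n^{-2s/(2s+3)}$ otherwise, both up to logarithms. They leave tight upper bounds and lower bounds open. The logarithms matter here, because they are the only place where $m$ enters the rate. Since real inputs are dependent and often singularly distributed, the question behind this analysis is how much of the curse of dimensionality remains for the design at hand.

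For densities bounded from above and below, Lin [17] proved the minimax rate $(n^{-1}\log^{m-1}n)^{2s/(2s+1)}$. Kalogridis [10] recently extended the upper bound to other loss functions, and [4], [18] treat least squares on sparse grids and hyperbolic wavelet spaces. For a general design, kernel methods reduce the problem to the eigenvalues of a covariance operator [3], [9], whose decay is then assumed. For tensor product kernels, this decay is known for continuous densities [12] and for certain products of singular measures [11], see the survey [20]. General measures have been studied for isotropic smoothness, where the theory rests on partitions into cubes [2], [13], [16].

Mixed smoothness requires boxes of all shapes at once, and counting boxes can give the wrong answer. For instance, the uniform distribution on a good digital net with $2^j$ points agrees with the Lebesgue measure on about $2^jj^{m-1}$ dyadic boxes, but it produces only $2^j$ nonzero eigenvalues.

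Our main result shows that the box masses nevertheless determine the minimax error $e_n(\mu)$ of the design $\mu$. With $\theta=1/(2s)$ and $s>1/2$, we prove

$$\sum_{i=1}^n e_i(\mu)^{1+\theta}\asymp\sum_{|Q|\ge 1/n}\mu(Q)^\theta|Q|^{1-\theta}\tag{1}$$

for every probability measure $\mu$ and every $n$. Here, $Q$ runs through the dyadic boxes, and the constants depend on neither $\mu$ nor $n$. Let $G(L)$ be the sum of $\mu(Q)^\theta|Q|^{1-\theta}$ over the boxes of volume $2^{-L}$. For every function $\phi$ that changes by at most a constant factor on intervals $[t,2t]$, we further prove

$$e_n(\mu)\asymp\Big(\frac{\phi(\log_2 n)}{n}\Big)^{\frac{2s}{2s+1}}\quad\Longleftrightarrow\quad G(L)\asymp\phi(L).\tag{2}$$

The constrained least squares method of [5], with a suitable norm and a fixed radius, attains these rates. It follows that Lin's rate holds if and only if $\mu$ is not singular. We also find all factors $\phi$ that occur. They include $t^\beta$ for every real $\beta\le m-1$, and they are not determined by the support of $\mu$.

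The weights in (1) go back to Birman and Solomyak [2], and the Schatten class criterion behind (1) resembles Luecking's one-parameter criterion [19]. Our upper bounds and statistical reductions use standard methods. The new part is the lower bound. We show that most of the sum in (1) comes from boxes whose mass is well spread, and that a fixed proportion of these boxes yields independent directions. To pass from sums to single scales, we use matrix-valued weights in one variable, an idea of Laptev and Weidl [15].

Section 2 fixes the setting. Section 3 contains the eigenvalue estimates, and section 4 turns them into the main theorem. In section 5 we treat sparse grids, hyperbolic crosses and several classes of designs. Section 6 states what remains open.

**2. Function regression.** Let $T=[0,1)^m$ with $m\ge2$, let $s>1/2$, and put $\theta=1/(2s)$. By $\mathcal H$ we denote either $H^s_{\rm mix}(T)$, the $m$-fold Hilbert tensor product of $H^s(0,1)$, or its periodic counterpart. The periodic space embeds continuously into the nonperiodic one, and sections 2 to 4 apply to both. Each has a reproducing kernel $K$ and satisfies $\|f\|_\infty\le c_{\mathcal H}\|f\|_{\mathcal H}$. The closed ball of radius $b$ is $\mathcal H_b$.

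Fix $b,r>0$. The sample $\mathcal Z_n=((\mathbf t_i,x_i))_{i=1}^n$ is drawn independently from a probability measure $\rho$ on $T\times[-r,r]$ with marginal $\rho_T=\mu$ and regression function $f_\rho$. We write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. The functional $\mathcal E(f)=\int(f(\mathbf t)-x)^2\,d\rho$ satisfies $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\mu^2$. The minimax error is

$$e_n(\mu):=\inf_{\hat f}\ \sup_{\rho:\ \rho_T=\mu,\ f_\rho\in\mathcal H_b}\mathbb E\,\|\hat f-f_\rho\|_\mu^2,$$

where the estimators $\hat f$ may depend on $\mu$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $m,s,b,r$.

For a level $\mathbf l\in\mathbb N^m$, where $0\in\mathbb N$, let $\mathcal D_{\mathbf l}$ be the partition of $T$ into half-open boxes with side lengths $2^{-l_1},\dots,2^{-l_m}$. Let $w_{\mathbf l}$ be the function that equals $\mu(Q)/|Q|$ on $Q\in\mathcal D_{\mathbf l}$. We define

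$$a_Q:=\mu(Q)|Q|^{2s-1},\qquad S_{\mathbf l}(\mu):=\sum_{Q\in\mathcal D_{\mathbf l}}a_Q^\theta=\int_Tw_{\mathbf l}^\theta\,d\mathbf t,\qquad G(L):=\sum_{|\mathbf l|_1=L}S_{\mathbf l}(\mu).$$

Note that $a_Q^\theta=\mu(Q)^\theta|Q|^{1-\theta}$. Thus $S_{\mathbf l}$ is a Hellinger integral between $\mu$ and the Lebesgue measure on $\mathcal D_{\mathbf l}$. We use the same notation for finite measures and in other dimensions.

LEMMA 1. *(i) If $U$ is a union of boxes of $\mathcal D_{\mathbf l}$, then the sum of $a_Q^\theta$ over these boxes is at most $\mu(U)^\theta|U|^{1-\theta}$.*

*(ii) If $\mathbf k\le\mathbf l$ elementwise, then $S_{\mathbf l}\le S_{\mathbf k}$.*

*(iii) If $g\ge0$ is concave and $1\le L\le L'$, then*

$$\sum_{|\mathbf l|_1=L'}\int_T g(w_{\mathbf l})\,d\mathbf t\le\Big(\frac{3L'}{L}\Big)^{m-1}\sum_{|\mathbf k|_1=L}\int_T g(w_{\mathbf k})\,d\mathbf t.$$

*In particular, $G(L')\le(3L'/L)^{m-1}G(L)$.*

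*Proof.* Part (i) is Hölder's inequality. For $\mathbf k\le\mathbf l$, the function $w_{\mathbf k}$ is a conditional expectation of $w_{\mathbf l}$. Hence $\int g(w_{\mathbf l})\le\int g(w_{\mathbf k})$, which gives (ii). For (iii), round the entries of $(L/L')\mathbf l$ up or down so that their sum remains $L$. The result $\mathbf k$ satisfies $\mathbf k\le\mathbf l$. Given $\mathbf k$, each of $l_1,\dots,l_{m-1}$ has at most $3L'/L$ possible values. ∎

Similarly, dividing the entries of $\mathbf l$ by an integer and rounding down shows that

$$\sum_{|\mathbf l|_\infty\le J'}F(\mathbf l)\le\Big\lceil\frac{J'+1}{J+1}\Big\rceil^d\sum_{|\mathbf l|_\infty\le J}F(\mathbf l)\tag{3}$$

for every $F:\mathbb N^d\to[0,\infty)$ that is nonincreasing in each variable.

The covariance operator $\mathcal C$ on $\mathcal H$ is given by $\langle\mathcal Cf,f\rangle_{\mathcal H}=\|f\|_\mu^2$. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues. Its trace is at most $c_{\mathcal H}^2$, and testing with a constant function shows that $\lambda_1\asymp1$. We will work with

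$$\mathcal I(\lambda):=\sum_j\log(1+\lambda_j/\lambda),\qquad \mathcal I_L:=\mathcal I(2^{-2sL}).$$

We call a finite family $(g_i)$ a *Bessel family* if $\|\sum_i\alpha_ig_i\|_{\mathcal H}\lesssim\|\alpha\|_{\ell_2}$. By the min-max principle, the $j$-th eigenvalue of its Gram matrix in $L_2(\mu)$ is then $\lesssim\lambda_j$.

Given $\psi\in C_c^\infty(0,1)$, put $\psi_I(t)=\psi(2^lt-i)$ for $I=2^{-l}[i,i+1)$ with $l\ge1$, and put $\psi_{[0,1)}=1$. For a dyadic box $Q$, let $\psi_Q$ be the tensor product of the functions belonging to its sides.

LEMMA 2. *Any finitely many of the functions $|Q|^{s-1/2}\psi_Q$ form a Bessel family, with a constant depending only on $m,s,\psi$.*

*Proof.* By tensorization it suffices to treat the periodic space in one variable. Let $f_l$ be the part of level $l$ of a linear combination, and let $\alpha_l$ be its coefficient vector. Disjointness of the supports gives $\|f_l\|_{H^\sigma}\lesssim2^{(\sigma-s)l}\|\alpha_l\|$ for integers $\sigma\ge0$, and by interpolation for all $\sigma\ge0$. For $l\le k$ we obtain

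$$|\langle f_l,f_k\rangle_{H^s}|\le\|f_l\|_{H^{2s}}\|f_k\|_{L_2}\lesssim2^{-s(k-l)}\|\alpha_l\|\|\alpha_k\|.$$

Summation over $l$ and $k$ proves the claim. ∎

**3. The spectrum.** In this section we enclose $2^{-L}\mathcal I_L$ between two values of $G$, up to exponentially small terms.

**3.1. The upper bound.** This direction follows from a wavelet expansion.

PROPOSITION 3. *There is an $\eta=\eta(s)\in(0,1)$ such that, for all $\lambda>0$ and $L\ge1$,*

$$\mathcal I(\lambda)\lesssim\sum_Q\log(1+a_Q/\lambda),\tag{4}$$

$$2^{-L}\mathcal I_L\lesssim G(\lceil L/2\rceil)+2^{-\eta L}.\tag{5}$$

*Proof.* Extend $f\in\mathcal H$ to $\mathbb R^m$ and expand it in tensor products of sufficiently smooth, compactly supported wavelets [22]. On $T$ this gives

$$f=\sum_{Q}\sum_{i\le i_0}\alpha_{Q,i}(f)\,|Q|^{s-1/2}\varphi_{Q,i}.$$

Here, $\alpha:\mathcal H\to\ell_2$ is bounded and linear, $|\varphi_{Q,i}|\le1$, and $\varphi_{Q,i}$ vanishes outside the concentric box $c_0Q$. The numbers $i_0,c_0$ depend only on $m,s$.

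Hence the $\lambda_j$ are bounded by a constant times the eigenvalues of a trace class Gram matrix with diagonal entries at most $|Q|^{2s-1}\mu(c_0Q)$. Each $c_0Q$ is covered by boundedly many neighbours of $Q$ of the same level. Hadamard's determinant inequality and the subadditivity of $\log(1+\cdot)$ now give (4).

For $\lambda=2^{-2sL}$, a level with $|\mathbf l|_1=j$ contributes

$$2^j\int_T\log\big(1+2^{2s(L-j)}w_{\mathbf l}\big)\,d\mathbf t$$

to (4). Since $\int w_{\mathbf l}=1$, the levels with $j<L/2$ contribute $\lesssim L^m2^{L/2}$ in total. Those with $j>2L$ contribute $\lesssim L^{m-1}2^{L-(2s-1)L}$. For each remaining $j$, Lemma 1(iii) lets us replace the $w_{\mathbf l}$ by the $w_{\mathbf k}$ with $|\mathbf k|_1=\lceil L/2\rceil$. Finally, $2s>1$ implies

$$\sum_{j\in\mathbb Z}2^j\log(1+2^{2s(L-j)}w)\lesssim2^Lw^\theta\qquad(w\ge0),$$

and (5) follows. ∎

**3.2. Well-spread boxes.** In this subsection, $\nu$ is a finite measure on $[0,1)^d$ with $1\le d\le m$, and $a_Q$ and $S_{\mathbf l}$ refer to $\nu$. No constant will depend on $\nu$.

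Put $\epsilon_u=(3\cdot2^{-u/2})^{1-\theta}$. Fix powers of two $q\ge16m/\theta$ and $u_0\ge2$ such that

$$\sum_{u\in\{u_0,2u_0,4u_0,\dots\}}\epsilon_u\le\frac{\theta}{8m},$$

and let $l_0=qu_0$. From now on, $\psi$ is fixed with $0\le\psi\le1$ and $\psi=1$ on $[2^{-u_0},1-2^{-u_0}]$.

A level is *admissible* if each of its entries is either $0$ or at least $l_0$. A *test* for the level $\mathbf l$ is a pair $(i,u)$ with $u\in\{u_0,2u_0,4u_0,\dots\}$ and $qu\le l_i$. It cuts $Q\in\mathcal D_{\mathbf l}$ into $2^u$ boxes of level $\mathbf l+u\mathbf e_i$, which we call slabs. A slab $R$ is *exceptional* if it is the first or the last one, or if $\nu(R)>2^{-u/2}\nu(Q)$.

Let $E_Q$ be what remains of $Q$ after removing the exceptional slabs of all tests. We call $Q$ *well spread* if its level is admissible and $\nu(E_Q)\ge\nu(Q)/2>0$. In this case $\psi_Q=1$ on $E_Q$. Let $\mathcal W_J$ be the set of well-spread boxes whose levels satisfy $|\mathbf l|_\infty\le J$.

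LEMMA 4. *For all $J\in\mathbb N$,*

$$\sum_{|\mathbf l|_\infty\le J}S_{\mathbf l}\le2l_0^d\sum_{Q\in\mathcal W_J}a_Q^\theta.$$

*Proof.* We ignore boxes of mass zero. Let $\beta_Q(i,u)$ be the fraction of $\nu(Q)$ that lies in the exceptional slabs of the test $(i,u)$. There are at most $3\cdot2^{u/2}$ such slabs. Apply Lemma 1(i) separately to them and to the other slabs. Since $(1-\beta)^\theta\le1-\theta\beta$, the sum over all slabs of $Q$ satisfies

$$\sum_Ra_R^\theta\le\big(1-\theta\beta_Q(i,u)+\epsilon_u\big)a_Q^\theta.$$

Summing over $Q\in\mathcal D_{\mathbf l}$, we find

$$\theta\sum_{Q\in\mathcal D_{\mathbf l}}\beta_Q(i,u)a_Q^\theta\le S_{\mathbf l}-S_{\mathbf l+u\mathbf e_i}+\epsilon_uS_{\mathbf l}.\tag{6}$$

Let $\mathbf l^*$ arise from $\mathbf l$ by setting all entries below $l_0$ to zero. It is admissible and has the same tests as $\mathbf l$. By Lemma 1(ii),

$$\Sigma:=\sum_{|\mathbf l|_\infty\le J}S_{\mathbf l^*}\ge\sum_{|\mathbf l|_\infty\le J}S_{\mathbf l}.$$

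Fix $i$ and all entries other than $l_i$, and write $F(l_i)=S_{\mathbf l^*}$. This sequence is nonincreasing. For $u\in\{u_0,2u_0,\dots\}$ with $qu\le J$, telescoping gives

$$\sum_{k=qu}^J\big(F(k)-F(k+u)\big)\le uF(qu)\le\frac2q\sum_{qu/2<k\le qu}F(k).$$

The ranges on the right are disjoint for different $u$. Summing (6) over all $\mathbf l^*$ and all their tests therefore yields

$$\sum_{|\mathbf l|_\infty\le J}\ \sum_{Q\in\mathcal D_{\mathbf l^*}}a_Q^\theta\sum_{(i,u)}\beta_Q(i,u)\le\frac d\theta\Big(\frac2q+\sum_u\epsilon_u\Big)\Sigma\le\frac\Sigma4.$$

If a box in this sum is not well spread, then $\sum_{(i,u)}\beta_Q(i,u)>1/2$. Such boxes thus contribute at most $\Sigma/2$ to $\Sigma$. Each admissible level equals $\mathbf l^*$ for at most $l_0^d$ levels $\mathbf l$, which completes the proof. ∎

Let $\Gamma_J(\nu)$ be the Gram matrix in $L_2(\nu)$ of the functions $|Q|^{s-1/2}\psi_Q$, where $Q$ runs through all boxes with $|\mathbf l|_\infty\le J$. Its size is less than $2^{(J+1)d}$.

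THEOREM 5. *For every finite measure $\nu$ and every $J\in\mathbb N$,*

$$\operatorname{tr}\Gamma_J(\nu)^\theta\gtrsim\sum_{|\mathbf l|_\infty\le J}S_{\mathbf l}(\nu).$$

*Proof.* One of the $d!$ orderings of the entries of $\mathbf l$ carries at least the fraction $1/d!$ of $\sum_{\mathcal W_J}a_Q^\theta$. After renaming the variables, this ordering is $l_1\ge\dots\ge l_d$. For $j\in\mathbb Z$, let $\mathcal F_j$ consist of the boxes in $\mathcal W_J$ with this ordering and with $2^j<a_Q\le2^{j+1}$.

We first show that there is an $\epsilon=\epsilon(m,s)>0$ with

$$\nu(E_Q\cap E_{Q'})\lesssim2^{-\epsilon D}\max(\nu(Q),\nu(Q')),\qquad D:=|\mathbf l-\mathbf l'|_\infty,\tag{7}$$

for all $Q,Q'\in\mathcal F_j$ with levels $\mathbf l,\mathbf l'$. We may assume $D\ge2dl_0$. If $|\mathbf l|_1$ and $|\mathbf l'|_1$ differ by at least $D/2$, then one of the two masses is at most $2^{1-(2s-1)D/2}$ times the other, because $a_Q$ and $a_{Q'}$ differ by a factor of at most $2$. This gives (7).

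Otherwise, both the positive and the negative part of $\mathbf l-\mathbf l'$ have sum at least $D/2$. So there are $i\ne k$ with

$$l_i-l_i'\ge\frac D{2d}\qquad\text{and}\qquad l_k'-l_k\ge\frac D{2d}.$$

Exchanging $Q$ and $Q'$ if necessary, we have $i<k$. The ordering then gives $l_i'\ge l_k'\ge D/(2d)$. Let $u$ be the largest power of two with $qu\le D/(2d)$. Then $(i,u)$ is a test for $\mathbf l'$. Since $l_i\ge l_i'+u$, the set $Q\cap Q'$ lies in a single slab of $Q'$ for this test. Either this slab misses $E_{Q'}$, or its mass is at most $2^{-u/2}\nu(Q')$. As $u>D/(4dq)$, we again obtain (7).

Now let $p=\#\mathcal F_j>0$, and define $X,Y:\ell_2(\mathcal F_j)\to L_2(\nu)$ on the unit vectors by

$$X\mathbf e_Q=\nu(Q)^{-1/2}\psi_Q,\qquad Y\mathbf e_Q=\nu(Q)^{-1/2}\mathbf 1_{E_Q}.$$

With Schatten norms $\|\cdot\|_2$ and $\|\cdot\|_4$, we have $\|X\|_2^2\le p$, $\|Y\|_2^2\le p$ and $\operatorname{tr}Y^*X\ge p/2$. To estimate $\|Y\|_4$, restrict by symmetry to pairs with $\nu(Q')\ge\nu(Q)$ and use (7). This gives

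$$\|Y\|_4^4=\sum_{Q,Q'\in\mathcal F_j}\frac{\nu(E_Q\cap E_{Q'})^2}{\nu(Q)\nu(Q')}\lesssim\sum_{Q\in\mathcal F_j}\sum_{\mathbf l'}2^{-\epsilon|\mathbf l-\mathbf l'|_\infty}\sum_{Q'\in\mathcal D_{\mathbf l'}}\frac{\nu(Q\cap Q')}{\nu(Q)}\lesssim p.$$

Let $p'$ be the number of singular values of $X$ above $1/4$. Von Neumann's trace inequality and Hölder's inequality give

$$\frac p2\le\sum_{k=1}^p\sigma_k(X)\sigma_k(Y)\le(p')^{1/4}\|X\|_2\|Y\|_4+\frac14\sqrt p\,\|Y\|_2\le C(p')^{1/4}p^{3/4}+\frac p4.$$

Hence $p'\gtrsim p$. Since $|Q|^{s-1/2}\psi_Q=\sqrt{a_Q}\,X\mathbf e_Q$, the matrix $\Gamma_J(\nu)$ has at least $p'$ eigenvalues above $2^{j-4}$. Therefore

$$\sum_{Q\in\mathcal W_J}a_Q^\theta\lesssim\sum_j2^{j\theta}\,\#\mathcal F_j\lesssim\sum_j2^{j\theta}\,\#\{\text{eigenvalues above }2^{j-4}\}\lesssim\operatorname{tr}\Gamma_J(\nu)^\theta.$$

Lemma 4 finishes the proof. ∎

Take $d=m$ and let $J\to\infty$, and integrate (4) against $\lambda^{\theta-1}d\lambda$. Together with Lemma 2, this gives the Schatten class criterion

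$$\sum_j\lambda_j^\theta\asymp\sum_Q\mu(Q)^\theta|Q|^{1-\theta}.$$

For example, the embedding $H^1_{\rm mix}\to L_2(\mu)$ is nuclear if and only if $\sum_Q\sqrt{\mu(Q)|Q|}<\infty$.

**3.3. The lower bound at a single scale.** Theorem 5 controls a sum over all scales. To isolate one scale, we use it in $m-1$ variables and treat the remaining variable by Fourier analysis. We need a determinant inequality of Golden–Thompson type, whose short proof we include.

LEMMA 6. *Let $A\ge0$ and $B>0$ be Hermitian matrices with orthonormal eigenbases $(y_i)$ and $(z_k)$ and eigenvalues $\alpha_i$ and $\beta_k$. Then*

$$\log\det(I+B^{1/2}AB^{1/2})\ge\sum_{i,k}|\langle y_i,z_k\rangle|^2\log(1+\alpha_i\beta_k).$$

*Proof.* Let $A_u=\min(A,u)$, and let $\Pi_u$ be the spectral projector of $A$ for $(u,\infty)$. For all but finitely many $u>0$,

$$\frac d{du}\log\det(B^{-1}+A_u)=\operatorname{tr}\Pi_u(B^{-1}+A_u)^{-1}\ge\operatorname{tr}\Pi_u(B^{-1}+uI)^{-1}=\sum_{i:\,\alpha_i>u}\sum_k\frac{|\langle y_i,z_k\rangle|^2}{\beta_k^{-1}+u}.$$

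Integration over $u>0$ gives the claim. ∎

THEOREM 7. *There is an integer $\kappa=\kappa(m,s)$ such that, for all $L\ge1$,*

$$G(\kappa L)\lesssim2^{-L}\mathcal I_L+2^{-L/2}.\tag{8}$$

*Proof.* Fix $0<\alpha<\min(1,s-1/2)$. Put $\lambda=2^{-2sL}$, $M=\lceil2s/\alpha\rceil L$ and $J=\lfloor L/(2m)\rfloor$. Write $\mathbf t=(t_1,\mathbf t')$ and consider

$$g_{k,Q}(\mathbf t)=k^{-s}e^{2\pi\mathrm ikt_1}\,|Q|^{s-1/2}\psi_Q(\mathbf t'),\qquad1\le k\le2^M.$$

Here, $Q$ runs through the boxes in $[0,1)^{m-1}$ with $|\mathbf l'|_\infty\le J$. There are $\lesssim2^{L/2}$ such boxes. By Lemma 2 and tensorization, the $g_{k,Q}$ form a Bessel family in the complexification of $\mathcal H$. Their Gram matrix $\Gamma$ in $L_2(\mu)$ thus satisfies $\log\det(I+\Gamma/\lambda)\lesssim\mathcal I_L$.

Let $\tilde\Gamma$ be the Gram matrix for the image of $\mu$ under rounding $t_1$ down to a multiple of $2^{-M}$. The vector $(g_{k,Q}(\mathbf t))_{k,Q}\in\ell_2$ is bounded and $\alpha$-Hölder continuous in $t_1$, uniformly in $L$, because $\sum_kk^{2\alpha-2s}<\infty$. So the trace norm of $\Gamma-\tilde\Gamma$ is $\lesssim2^{-\alpha M}\le\lambda$. Differentiation along segments shows that $\log\det(I+\cdot)$ is $1$-Lipschitz in the trace norm on positive semidefinite matrices. Consequently,

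$$\log\det(I+\tilde\Gamma/\lambda)\lesssim\mathcal I_L+1.\tag{9}$$

For $0\le p<2^M$, define $\nu_p=2^M\mu(2^{-M}[p,p+1)\times\cdot\,)$. The vectors $v_p=2^{-M/2}(e^{-2\pi\mathrm ikp/2^M})_k$ form an orthonormal basis, and $\tilde\Gamma=B^{1/2}AB^{1/2}$ with

$$A=\sum_pv_pv_p^*\otimes\Gamma_J(\nu_p),\qquad B=\operatorname{diag}(k^{-2s})\otimes I.$$

All entries of $v_p$ have modulus $2^{-M/2}$. Lemma 6 therefore yields

$$\log\det(I+\tilde\Gamma/\lambda)\ge2^{-M}\sum_p\sum_\omega\sum_{k=1}^{2^M}\log(1+k^{-2s}\omega/\lambda),$$

where $\omega$ runs through the eigenvalues of $\Gamma_J(\nu_p)$.

We have $\omega\le\operatorname{tr}\Gamma_J(\nu_p)\lesssim2^M$, and hence $(\omega/\lambda)^\theta\lesssim2^{\theta M+L}\le2^M$. Every term with $k\le(\omega/\lambda)^\theta$ is at least $\log2$. So the sum over $k$ is at least $c\,2^L\omega^\theta-1$. With (9) and Theorem 5 we arrive at

$$2^{-L}\mathcal I_L+2^{-L/2}\gtrsim2^{-M}\sum_p\sum_{|\mathbf l'|_\infty\le J}S_{\mathbf l'}(\nu_p)=\sum_{|\mathbf l'|_\infty\le J}S_{(M,\mathbf l')}(\mu).$$

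By (3), we may replace $J$ by $mM$ in the last sum. The same estimate holds with any other variable in the role of $t_1$. Every level with $|\mathbf l|_1=mM$ has an entry that is at least $M$, and this entry is determined by the others. Lemma 1(ii) now gives (8) with $\kappa=m\lceil2s/\alpha\rceil$. ∎

**4. The overall error.** We now return to regression.

**4.1. Discretization error and sampling error.** Let $V_h$ be a finite-dimensional space of bounded continuous functions. Let $P_h:\mathcal H\to V_h$ be linear and surjective with

$$\|f-P_hf\|_\infty\le\varepsilon_h\|f\|_{\mathcal H},\qquad\varepsilon_h\lesssim1.\tag{10}$$

As regularization norm we take $\|v\|_{V_h}=\min\{\|f\|_{\mathcal H}:P_hf=v\}$. Its ball of radius $b$ is $V_{h,b}=P_h\mathcal H_b$. As in [5], let $f_{\mathcal Z_n,V_{h,b}}$ minimize $\sum_i(f(\mathbf t_i)-x_i)^2$ over $V_{h,b}$. This estimator does not use $\mu$. Since $b$ is fixed, the search sets are uniformly bounded without any truncation.

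We use the following special case of [1, Corollary 5.3]. Let $\mathcal F$ be a compact convex set of functions bounded by $r'$, and let $f^*$ minimize $\mathcal E$ on $\mathcal F$. Suppose that, with independent random signs $\xi_i$,

$$\mathbb E\sup_{f\in\mathcal F,\ \|f-f^*\|_\mu^2\le u}\ \frac1n\sum_{i=1}^n\xi_i(f-f^*)(\mathbf t_i)\le\sqrt{u_1(u+u_2)}\quad\text{for all }u>0.\tag{11}$$

Then, for each $z>0$ and with probability at least $1-e^{-z}$, the empirical minimizer $\hat f$ satisfies $\mathcal E(\hat f)-\mathcal E(f^*)\le C_{r,r'}(u_1+u_2+z/n)$.

LEMMA 8. *If $f_\rho\in\mathcal H_b$, then*

$$\mathbb E\|f_{\mathcal Z_n,V_{h,b}}-f_\rho\|_\mu^2\lesssim\varepsilon_h^2+\bar e_n,\qquad\bar e_n:=\inf_{\lambda>0}\Big(\lambda+\frac{1+\mathcal I(\lambda)}n\Big).$$

*In particular, $e_n(\mu)\lesssim\bar e_n$.*

*Proof.* Take $\mathcal F=V_{h,b}$. The discretization error $\mathcal E(f^*)-\mathcal E(f_\rho)$ is at most $\|P_hf_\rho-f_\rho\|_\mu^2\le b^2\varepsilon_h^2$.

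For the sampling error, write each $f-f^*$ in (11) as $P_hg$ with $g\in\mathcal H_{2b}$. Then $\|g\|_\mu\le\sqrt u+2b\varepsilon_h$, and hence $\|(\mathcal C+\lambda)^{1/2}g\|_{\mathcal H}^2\lesssim u+\varepsilon_h^2+\lambda$. Moreover,

$$\mathbb E\Big\|(\mathcal C+\lambda)^{-1/2}\frac1n\sum_i\xi_iK(\cdot,\mathbf t_i)\Big\|_{\mathcal H}^2=\frac1n\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\le\frac{\mathcal I(\lambda)}n.$$

By the Cauchy–Schwarz inequality, these two estimates bound the left side of (11) with $g$ in place of $P_hg$. The functionals $g\mapsto(P_hg-g)(\mathbf t_i)$ have norm at most $\varepsilon_h$, so the difference contributes at most $2b\varepsilon_h/\sqrt n$. Thus (11) holds with $u_1\asymp(1+\mathcal I(\lambda))/n$ and $u_2=\lambda+\varepsilon_h^2$. Integrating the tail bound proves the first claim.

The embedding of $\mathcal H$ into the bounded continuous functions is compact. So $\varepsilon_h$ can be made arbitrarily small, and the second claim follows. ∎

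The converse is the usual hypercube argument.

LEMMA 9. *For all $j,n\ge1$ we have $e_n(\mu)\gtrsim\min(\lambda_j,j/n)$.*

*Proof.* Assume $\lambda_j>0$. Let $\varphi_1,\dots,\varphi_j$ be the first eigenfunctions of $\mathcal C$, orthonormal in $L_2(\mu)$. For $\omega\in\{-1,1\}^j$ put $f_\omega=\tau\sum_i\omega_i\varphi_i$, where $\tau^2=c\min(\lambda_j/j,1/n)$. Then $\|f_\omega\|_{\mathcal H}^2\le c$. For small $c$ we thus have $f_\omega\in\mathcal H_b$ and $\|f_\omega\|_\infty\le r/2$.

Given $\mathbf t$, let $x=\pm r$ with probabilities $(1\pm f_\omega(\mathbf t)/r)/2$. Changing one sign of $\omega$ gives a Kullback–Leibler divergence of at most $16n\tau^2/(3r^2)$ between the laws of $\mathcal Z_n$. This is at most $1$ for small $c$. Assouad's lemma [21, Theorem 2.12] yields $e_n(\mu)\gtrsim j\tau^2$. ∎

**4.2. The minimax rate.** We call $\phi:[1,\infty)\to(0,\infty)$ *moderate* if $\phi(t')/\phi(t)$ is bounded from above and below for $t\le t'\le2t$. By Lemma 1(iii), the function $G(\lfloor t\rfloor)$ is moderate as soon as $G(2L)\ge cG(L)$ for some $c>0$ and all $L$. We also put

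$$\Phi(\lambda):=\#\{Q:a_Q>\lambda\},\qquad\zeta_n:=\inf_{\lambda>0}\big(\lambda+\Phi(\lambda)/n\big).$$

THEOREM 10. *Let $\mu$ be any probability measure on $T$.*

*(a) For all $n\ge1$, with constants depending only on $m,s,b,r$,*

$$\sum_{i=1}^ne_i(\mu)^{1+\theta}\asymp\sum_{0\le L\le\log_2n}G(L).$$

*(b) Let $\phi$ be moderate and $\delta_n=(\phi(\log_2n)/n)^{2s/(2s+1)}$. For $n,L\to\infty$, with constants that may also depend on $\mu$ and $\phi$,*

$$e_n(\mu)\lesssim\delta_n\iff G(L)\lesssim\phi(L),\qquad e_n(\mu)\asymp\delta_n\iff G(L)\asymp\phi(L).$$

*(c) For all $n\ge2$ we have $\zeta_n(\log n)^{-m}\lesssim e_n(\mu)\lesssim\zeta_n\log n$.*

*The estimator $f_{\mathcal Z_n,V_{h,b}}$ attains all these upper bounds if $\varepsilon_h^2\lesssim1/n$. For (a) and (b) it suffices that $\varepsilon_h^2\lesssim n^{-\gamma}$ for a fixed $\gamma>2s/(2s+1)$, and the constants then also depend on $\gamma$.*

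*Proof.* We prove the upper bounds for $\bar e_n$. The assertions about the estimator then follow from Lemma 8, since $\gamma(1+\theta)>1$.

(a) We have $1/i\le\bar e_i\lesssim1$. Group the indices $i\le n$ by the smallest $L\ge1$ with $\bar e_i>2\cdot2^{-2sL}$. Then $L\le\log_2n+2$ and $\bar e_i\lesssim2^{-2sL}$. The definition of $\bar e_i$ gives $i<2^{2sL}(1+\mathcal I_L)$. So group $L$ contributes $\lesssim2^{-L}(1+\mathcal I_L)$ to $\sum_i\bar e_i^{\,1+\theta}$. The upper bound follows from (5) and $G(0)=1$.

For the lower bound, put $\hat\lambda_j=\lambda_j/\lambda_1$, $n_j=j/\hat\lambda_j\in[1,\infty]$ and $n_0=0$. If $n_j\le n$, the interval $(n_{j-1},n_j]$ has length at least $1/\hat\lambda_j\ge1$. It therefore contains at least $1/(2\hat\lambda_j)$ integers $i$, and Lemma 9 gives $e_i\gtrsim\hat\lambda_j$ for each of them. Thus

$$\sum_{i\le n}e_i^{1+\theta}\gtrsim\sum_{j:\,n_j\le n}\hat\lambda_j^\theta.$$

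Let $j_0=2^mn^{\theta/(1+\theta)}$. The indices $j\le j_0$ with $n_j>n$ contribute at most $j_0(j_0/n)^\theta\lesssim1$ to $\sum_{j\le j_0}\hat\lambda_j^\theta$. Since $e_1\gtrsim1$ by Lemma 9, we may add them to the right side.

For $J=\lfloor\theta\log_2n/(m+m\theta)\rfloor$, the matrix $\Gamma_J(\mu)$ has size at most $j_0$. Lemma 2, Theorem 5 and (3) now give

$$\sum_{i\le n}e_i^{1+\theta}\gtrsim\sum_{j\le j_0}\lambda_j^\theta\gtrsim\operatorname{tr}\Gamma_J(\mu)^\theta\gtrsim\sum_{|\mathbf l|_\infty\le J}S_{\mathbf l}\gtrsim\sum_{L\le\log_2n}G(L).$$

(b) A moderate function lies between constant multiples of two powers of $t$, and it satisfies $\phi(k)\lesssim(1+|k-L|)^C\phi(L)$. The exponential terms in (5) and (8) are therefore negligible. With Lemma 1(iii) we obtain, for large $L$,

$$G\lesssim\phi\iff\mathcal I_L\lesssim2^L\phi(L),\qquad G\gtrsim\phi\iff\mathcal I_L\gtrsim2^L\phi(L).\tag{12}$$

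Let $\mathcal N_L$ be the number of eigenvalues above $2^{-2sL}$. Considering each eigenvalue separately shows that

$$\mathcal N_L\lesssim\mathcal I_L\lesssim\sum_{k\ge1}\min(1,2^{2s(L-k)})\,\mathcal N_k.\tag{13}$$

If $\mathcal N_k\lesssim2^k\phi(k)$, then the $k$-th term on the right is $\lesssim2^{-c|k-L|}2^L\phi(L)$ for some $c>0$.

We couple $n$ and $L$ by $n\asymp2^{(2s+1)L}\phi(L)$. Every large $n$ has such an $L$ and conversely, and then $\delta_n\asymp2^{-2sL}$. Below, $p$ denotes a sufficiently large constant.

If $\mathcal I_L\lesssim2^L\phi(L)$, the choice $\lambda=2^{-2sL}$ gives $\bar e_n\lesssim\delta_n$. Conversely, let $e_n\lesssim\delta_n$. Lemma 9 gives

$$\min(2^{-2s(L-p)},\mathcal N_{L-p}/n)\le C2^{-2sL}$$

with $C$ independent of $p$. For large $p$ this forces $\mathcal N_{L-p}\lesssim2^L\phi(L)$. By (13), $\mathcal I_L\lesssim2^L\phi(L)$. In view of (12), the first equivalence is proved.

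If $e_n\asymp\delta_n$, then Lemma 8 gives $c\,2^{-2sL}\le2^{-2s(L+p)}+(1+\mathcal I_{L+p})/n$ with $c$ independent of $p$. Hence $\mathcal I_{L+p}\gtrsim2^L\phi(L)$, and $G\asymp\phi$ by (12).

Conversely, let $G\asymp\phi$, so that $\mathcal I_L\asymp2^L\phi(L)$. For large $p$, the terms with $|k-L|>p$ in (13) can be absorbed into $\mathcal I_L$. It follows that $\mathcal N_{L+p}\gtrsim2^L\phi(L)$. Lemma 9 with $j=\mathcal N_{L+p}$ gives $e_n\gtrsim\delta_n$.

(c) Since $a_Q\le a_T=1$, we have $1/n\le\zeta_n\le1$. Every box with $a_Q\le\lambda$ lies in a maximal box with this property. A maximal box is either $T$ or a half of a box counted by $\Phi(\lambda)$. Moreover, $\sum_{Q'\subset Q}a_{Q'}\lesssim a_Q$. So (4) gives

$$\mathcal I(\lambda)\lesssim(1+\Phi(\lambda))\log(2+1/\lambda).$$

For $\lambda=2\zeta_n$ we have $\Phi(\lambda)\le2n\zeta_n$, and the upper bound follows.

For $\lambda=\zeta_n/2$ we have $\Phi(\lambda)\ge n\zeta_n/2$. The boxes counted here belong to $\lesssim(\log n)^m$ levels. Hence some $j\gtrsim n\zeta_n(\log n)^{-m}$ of them have the same level and congruent position indices modulo $4$.

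For each of these boxes take a tensor product $\chi_Q$ of rescaled smooth periodic bumps, equal to $1$ on a side $I$ and supported in $3I$. Use the factor $1$ if $|I|\ge1/2$. The $\chi_Q$ have disjoint supports, and the single-level estimate in the proof of Lemma 2 shows that the $|Q|^{s-1/2}\chi_Q$ form a Bessel family. Its Gram matrix is diagonal with entries above $\lambda$. Thus $\lambda_j\gtrsim\zeta_n$, and Lemma 9 completes the proof. ∎

**5. Examples.** We first verify (10) for the two discretizations considered in [5]. Then we evaluate $G$ for several classes of designs.

**5.1. Sparse grids and hyperbolic crosses.**

**Discretization error.** Let $\mathcal H$ be nonperiodic and $1/2<s\le2$. Let $I_l$ be piecewise linear interpolation with mesh width $2^{-l}$, and put $I_{-1}=0$. Sparse grid interpolation is given by

$$P_h=\sum_{|\mathbf l|_1\le L}\ \bigotimes_{i=1}^m(I_{l_i}-I_{l_i-1}),\qquad h=2^{-L}.$$

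Its range $V_h$ has dimension $N\asymp2^LL^{m-1}$. For $l\ge1$, hierarchical surpluses are second differences, and $H^s$ embeds into the Hölder–Zygmund space of order $s-1/2$. So $f\mapsto(I_l-I_{l-1})f(t)$ has norm $\lesssim2^{-(s-1/2)l}$ on $H^s$. Norms of functionals multiply under Hilbert tensor products, which gives

$$\varepsilon_h\lesssim2^{-(s-1/2)L}L^{m-1}.\tag{14}$$

The regularization norm is $\|v\|_{V_h}^2=\mathbf v^\top\mathbf K^{-1}\mathbf v$, where $\mathbf v$ and $\mathbf K$ contain the values of $v$ and $K$ at the grid points.

In the periodic case, let $s>1/2$ be arbitrary and let $P_h$ be the Fourier projector onto the hyperbolic cross of level $L$. The Cauchy–Schwarz inequality again gives (14). Here, $\|\cdot\|_{V_h}$ is the $H^s_{\rm mix}$ norm itself.

**Overall rate.** In both cases, the choice $2^L\asymp n^\beta$ with $\beta>2s/(4s^2-1)$ attains the rates in Theorem 10(a) and (b) for all designs simultaneously.

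**Computational costs.** For $s=2$ and piecewise linear sparse grids, we may take $L=\lceil0.3\log_2n\rceil$. The least squares system can then be assembled in $\mathcal O(n)$ arithmetic and rounding operations.

Indeed, a product of two hierarchical basis functions is piecewise polynomial, of degree at most $2$ in each variable, on some $\mathcal D_{\mathbf k}$ with $|\mathbf k|_1\le2L$. Round the entries of $\mathbf k$ up to multiples of $\lceil L/m\rceil$. This leaves at most $(3m+1)^m$ partitions, each with at most $2^{3L}$ cells. One pass through the data accumulates the sums of $\mathbf t_i^{\boldsymbol\alpha}$ and $x_i\mathbf t_i^{\boldsymbol\alpha}$, $|\boldsymbol\alpha|_\infty\le2$, over all these cells. The matrix and the right-hand side follow in $\mathcal O(2^{3L}L^{2m})=o(n)$ further operations. What remains is a least squares problem with one quadratic constraint in $N$ unknowns, where $N^3=\mathcal O(n^{0.91})$.

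**5.2. Design measures.** In this subsection, constants may depend on $\mu$.

**Nonsingular designs.** Since $S_{\mathbf l}\le1$, no design has a slower rate than the Lebesgue measure. We can identify those with the same rate.

COROLLARY 11. *We have $e_n(\mu)\asymp(n^{-1}\log^{m-1}n)^{2s/(2s+1)}$ if and only if $\mu$ is not singular with respect to the Lebesgue measure.*

*Proof.* Let $w$ be the density of the absolutely continuous part of $\mu$. Along the levels $(k,\dots,k)$, the martingale $w_{\mathbf l}$ converges to $w$ almost everywhere. The functions $w_{\mathbf l}^\theta$ are bounded in $L_{1/\theta}$, so $S_{\mathbf l}\to\int w^\theta$. By Lemma 1(ii), this convergence holds whenever $\min_il_i\to\infty$. Therefore

$$\lim_{L\to\infty}\frac{G(L)}{L^{m-1}}=\frac1{(m-1)!}\int_Tw^\theta\,d\mathbf t,$$

and Theorem 10(b) applies. ∎

**Dependent variables.** Let $1\le k<m$. Suppose that some $k$ variables have a nonsingular joint distribution. Suppose also that $S_{\mathbf l}\lesssim2^{-cj}$, where $j$ is the $(k+1)$-th largest entry of $\mathbf l$ and $c>0$. The levels supported on those $k$ variables give $G(L)\gtrsim L^{k-1}$. For given $j$ there are $\lesssim(j+1)^mL^{k-1}$ levels with $|\mathbf l|_1=L$. Hence $G(L)\asymp L^{k-1}$ and

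$$e_n(\mu)\asymp\big(n^{-1}\log^{k-1}n\big)^{2s/(2s+1)}.\tag{15}$$

By Lemma 1(i) and (ii), the decay assumption holds if the support has upper box dimension below $k+1$. However, a small support is not needed. Let the vectors of first, second, and further binary digits of $\mathbf t$ be independent, with the common distribution

$$\pi(\mathbf v)=2^{-m}\Big(1+\tau\sum_{U\subset\{1,\dots,m\},\ \#U=k+1}\ \prod_{i\in U}(-1)^{v_i}\Big),\qquad0<\tau<2^{-m}.$$

Any $k$ variables are then independent and uniform, whereas the marginal $\pi_U$ is not uniform if $\#U>k$. We have

$$S_{\mathbf l}=\prod_{p\ge1}F(\{i:l_i\ge p\}),\qquad F(U)=2^{-(1-\theta)\#U}\sum_{\mathbf v\in\{0,1\}^U}\pi_U(\mathbf v)^\theta.$$

Hölder's inequality gives $F(U)\le1$, with strict inequality for $\#U>k$. So (15) holds. These measures have full support, and their Hausdorff dimension tends to $m$ as $\tau\to0$. For $k=1$ the error is nevertheless of the univariate order $n^{-2s/(2s+1)}$, with no logarithm.

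**All possible logarithmic factors.** The only restriction on $G$ is the one in Lemma 1(iii).

COROLLARY 12. *Let $\phi$ be moderate. A design with $e_n(\mu)\asymp(\phi(\log_2n)/n)^{2s/(2s+1)}$ exists if and only if $t^{1-m}\phi(t)$ is comparable to a nonincreasing function. If this function tends to zero, the design can be chosen purely atomic.*

*Proof.* Necessity follows from Theorem 10(b) and Lemma 1(iii).

Conversely, let $F(t)\asymp t^{1-m}\phi(t)$ be nonincreasing with $F(1)=1$. Let $\nu_j$ be uniform on the grid $2^{-2^j}\mathbb Z^m\cap T$, let $\nu_\infty$ be the Lebesgue measure, and put

$$\mu=\sum_{j\ge0}\big(F(2^j)^{2s}-F(2^{j+1})^{2s}\big)\nu_j+F(\infty)^{2s}\nu_\infty.$$

Let $|\mathbf l|_1=L\ge1$. The components with $2^j\ge L$, including $\nu_\infty$, are uniform on $\mathcal D_{\mathbf l}$. They have total weight $\asymp F(L)^{2s}$, so $S_{\mathbf l}\gtrsim F(L)$.

The components with $2^j\le L/(2m)$ are carried by at most $2^{L/2}$ points, and all others have total weight $\lesssim F(L)^{2s}$. Since $S_{\mathbf l}$ is subadditive in the measure, Lemma 1(i) gives

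$$S_{\mathbf l}\lesssim2^{-(1-\theta)L/2}+F(L)\lesssim F(L).$$

Thus $G(L)\asymp\phi(L)$, and Theorem 10(b) applies. ∎

**6. Concluding remarks.** For a general design, the factor $\log^{m-1}n$ of mixed smoothness regression is replaced by a weighted count of the sparse grid levels. The weight of a level is its Hellinger integral. This holds for every design in the accumulated form (1), and for every large sample size when $G$ is moderate. A single constrained least squares estimator attains these rates.

The spectral estimates also apply to Gaussian fields. If $X$ is centered with covariance $K$, then $\mathcal I(\lambda)=-2\log\mathbb E\exp(-\|X\|_\mu^2/(2\lambda))$. So (5) and (8) bound the Laplace transform that governs the small ball problems of [12], [20], now for arbitrary measures.

Several questions remain open. If $G$ decays exponentially, Theorem 10(c) determines the error only up to logarithms. Our constants are uniform in the design, but we have not controlled their growth in $m$. For the Lebesgue measure, such preasymptotic questions are studied in [14]. Finally, the estimator uses $s$ and $b$ and works on a regular grid. It would be interesting to know whether adaptive sparse grid methods such as [6], [7] attain the same rates with a number of unknowns proportional to $n\,e_n(\mu)$.
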